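# Growth laws for the mean error of Kalman filters on freeways with shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shocks make freeway models undetectable. This article asks how fast the Kalman filter can then amplify an initial bias. The filter is linear, the mode sequence is arbitrary but known, sensors are placed at both ends of each section, and the noise covariances are uniformly bounded, with uniformly positive definite model noise. If a section has at most one transition between freeflow and congestion, the mean error at time $k$ is at most a power of $\log k$, with no residence time in observable modes. Growth like a power of $\log k$ does occur. If two shocks are allowed in a section of $n$ cells, the worst-case growth becomes polynomial, with exponent $\frac12-\Theta(n^{-1/2})$ for constant isotropic noise. With time-varying correlated noise, the mean error of a centralized filter for two sections can diverge while those of both local filters tend to zero. The polynomial upper bound holds for general linear systems that are nonexpansive after output injection. For Euclidean nonexpansive dynamics with arbitrary sensors and model noise covariance between $q_1I$ and $q_2I$, the optimal exponent is exactly $\frac12-\sqrt{q_1q_2}/(q_1+q_2)$.

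## I. Introduction

A traffic estimator cannot see an error in the number of vehicles stored at a shock between two sensors, and the traffic dynamics do not dissipate that error. Sun and Work [1] nevertheless bound the mean error of a Kalman consensus filter. Their setting has three features: (*i*) observable modes persist for a minimum residence time; (*ii*) each section contains at most one transition; and (*iii*) each section has its own filter. The second is introduced as a modeling assumption, and the third to save computation. This article asks what each feature contributes to stability: **how fast can the mean error grow once it is removed?**

The *switching mode model* (SMM) [4] used in [1] consists of the linear pieces of the *cell transmission model* (CTM) [3] that have at most one transition. Kalman filtering over all the linear pieces is developed in [5]. The error bounds of [1] are extended to junctions in [2]. The recent guarantees of [6], for a second-order traffic model, assume collective observability.

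Stability theory for the *Kalman filter* (KF) assumes observability [7] or detectability [8]. The recent characterization [9] removes stabilizability for time-invariant systems but keeps detectability. For random-walk models, stability is proved under excitation conditions in [10], and insufficient excitation is studied in [11]. Without such hypotheses, the Lyapunov function of [7] bounds the mean error by $O(\sqrt k)$ when the covariance grows linearly. We know of no earlier determination of the true worst-case exponent.

The contribution is a set of upper bounds (Section III) and of constructions that show their order is correct (Section IV):

(*i*) Without a residence time, the mean error in the SMM is at most polylogarithmic. For $n\ge5$ and sufficiently noisy sensors it can grow like a power of $\log k$.

(*ii*) With two shocks and constant isotropic noise, the worst-case exponent is $\frac12-\Theta(n^{-1/2})$. Further shocks do not change this order.

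(*iii*) For any fixed residence time, correlated time-varying noise can make the centralized mean error grow with exponent arbitrarily close to $\frac12$, while the local mean errors vanish.

(*iv*) For general Euclidean nonexpansive systems, the worst-case exponent is $\frac12-\sqrt{q_1q_2}/(q_1+q_2)$.

Compared with [1], our upper bounds hold for every switching sequence and do not depend on the covariances at the switching times. On the other hand, [1] allows a consensus term and misidentified shocks, and applies the nonlinear flux to the estimate. We treat the linear filter with correct modes, so our lower bounds do not contradict [1].

## II. Traffic model and filter

### A. Linear modes of the cell transmission model

Consider a section with $n\ge3$ cells. The CTM flux from cell $l$ to cell $l+1$ is
$$\min\{v_{\rm m}\rho^l,\ w(\varrho_{\rm m}-\rho^{l+1}),\ q_{\rm m}\}.$$
We assume that $a=v_{\rm m}\Delta t/\Delta x$ and $b=w\Delta t/\Delta x$ lie in $(0,1)$.

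A *mode* labels each cell as free (F) or congested (C). The flux equals the first term across an FF interface, the second across CC, and the third across CF. An FC interface is a *shock*, and the mode specifies which of the first two terms applies there. The end cells are treated as in [1]. A free first cell and a congested last cell are *held* constant. A congested first cell receives $w(\varrho_{\rm m}-\rho^1)$, and a free last cell discharges $v_{\rm m}\rho^n$. Every cell that is not held changes by $\Delta t/\Delta x$ times its net inflow.

Let $A$ be the linear part of the resulting affine map, and $B$ its block on the interior cells $2,\dots,n-1$. Each interior cell is of one of three kinds:

- it passes a fraction $a$ of its content to the right;
- it passes a fraction $b$ to the left;
- it keeps its content, and is then called *absorbing*.

Thus $A$ is nonnegative, its interior columns sum to at most 1, and its two end columns sum to at most 2.

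Write $x^\circ$ for the interior part of a vector, $\mathbf 1$ for the interior all-ones vector, and $e_l$ for the basis vector of cell $l$. Interior vectors and matrices are padded with zeros where needed. The Euclidean norm is $\|\cdot\|$.

A mode is *closed* if both end cells are held and $\mathbf 1^TB=\mathbf 1^T$. With the end cells listed first, a closed mode has
$$A=\begin{pmatrix}I&0\\J&B\end{pmatrix},\qquad J=(ae_2\quad be_{n-1}).\tag{1}$$

The SMM consists of the modes with at most one change of label. Its closed modes are $U_2,\dots,U_{n-1}$. In $U_l$, cell $l$ is absorbing and all other interior cells move content toward it. The remaining SMM modes are called *open*. In an open mode, the interior cells up to some threshold move content left and the others move it right. As in [1], CC denotes the mode with every cell congested.

### B. Kalman filter

The mode sequence is deterministic and known. The matrix $H$ selects the two end cells. The model and measurement noise covariances satisfy
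$$0<q_1I\le Q_k\le q_2I,\qquad 0<R_k\le r_2I.\tag{2}$$
Starting from $\Gamma_0>0$, the prior covariance $P_k$, posterior covariance $\Gamma_k$ and gain $K_k$ are
$$P_{k+1}=A_k\Gamma_kA_k^T+Q_k,\qquad \Gamma_k^{-1}=P_k^{-1}+H^TR_k^{-1}H,\qquad K_k=\Gamma_kH^TR_k^{-1}.$$
The mean of the posterior estimation error satisfies
$$\eta_k=(I-K_kH)A_{k-1}\eta_{k-1}=\Gamma_kP_k^{-1}A_{k-1}\eta_{k-1}.\tag{3}$$
Its *growth exponent* is $\limsup_k\log\|\eta_k\|/\log k$.

The column sums above give
$$\|M_k\|_1\le1,\qquad M_k=A_k(I-H^TH).\tag{4}$$
The matrices $M_k$ propagate the prior mean error of the observer that simply overwrites the end cells with their measurements. That observer never amplifies this error in $\ell^1$, so the growth found below is due to the choice of the Kalman gain.

## III. Upper bounds on the mean error

### A. A power law without detectability

In this subsection $A_k$, $H_k$, $Q_k>0$ and $R_k>0$ are arbitrary. Let $|\cdot|$ be any norm, with dual norm $|\cdot|_*$.

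**Proposition 1.** Suppose that there are matrices $L_k$ with $|A_k-L_kH_k|\le1$ in the induced norm. Put $\tilde Q_k=Q_k+L_kR_kL_k^T$. Suppose that $D,\gamma>0$ satisfy, for all $k$,
$$s^T\tilde Q_ks\le D^2\quad\text{if }|s|_*\le1,$$
$$(s^T\tilde Q_ks)(x^TQ_k^{-1}x)\le\gamma^2\quad\text{if }|x|=|s|_*=s^Tx=1.$$
Then $\gamma\ge1$ and, with $p=\max_{|s|_*\le1}s^TP_1s$,
$$|\eta_k|\le\big((p+D^2)\,\eta_0^T\Gamma_0^{-1}\eta_0\big)^{1/2}\,k^{\frac12-\frac1{2\gamma}},\qquad k\ge1.$$

*Proof.* The Cauchy–Schwarz inequality gives $\gamma\ge1$. We construct a monotone quantity along the Hamiltonian system of linear smoothing (for that system see [12]).

**Step 1.** The adjoint trajectory. Fix $\bar k\ge1$ with $\eta_{\bar k}\ne0$. Choose $\varphi$ with $|\varphi|_*=1$ and $\varphi^T\eta_{\bar k}=|\eta_{\bar k}|$. Define, backward in time,
$$x_{\bar k}=\Gamma_{\bar k}\varphi,\qquad y_k=P_k^{-1}x_k,\qquad x_{k-1}=\Gamma_{k-1}A_{k-1}^Ty_k,$$
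and put
$$E_k=x_k^Ty_k,\qquad m_k=|x_k|,\qquad \sigma_k=\frac{m_k^2}{E_k},\qquad u_k=\begin{pmatrix}Q_k^{1/2}y_{k+1}\\R_k^{-1/2}H_kx_k\end{pmatrix}.$$
The covariance recursion gives $x_{k+1}=A_kx_k+Q_ky_{k+1}$, and hence $E_{k+1}=x_k^T\Gamma_k^{-1}x_k+y_{k+1}^TQ_ky_{k+1}$. For $1\le k<\bar k$ it follows that
$$x_{k+1}=(A_k-L_kH_k)x_k+f_k,\qquad E_{k+1}=E_k+\|u_k\|^2,\tag{5}$$
where $f_k=Q_ky_{k+1}+L_kH_kx_k$. By duality, $|f_k|\le D\|u_k\|$.

By (3), $x_k^T\Gamma_k^{-1}\eta_k$ does not depend on $k$. Also $x_0^T\Gamma_0^{-1}x_0\le E_1$ and $E_{\bar k}\le x_{\bar k}^T\Gamma_{\bar k}^{-1}x_{\bar k}=\varphi^Tx_{\bar k}\le m_{\bar k}$. With the Cauchy–Schwarz inequality, these facts give
$$|\eta_{\bar k}|^2\le E_1\,\eta_0^T\Gamma_0^{-1}\eta_0,\qquad E_{\bar k}\le\sigma_{\bar k},\qquad \sigma_1\le p.\tag{6}$$
In particular, all $E_k$ are positive.

**Step 2.** Two bounds on the increment of $\sigma_k$. Let $t=\|u_k\|^2/E_{k+1}$, so that $E_k=(1-t)E_{k+1}$. Dividing $m_{k+1}\le m_k+D\|u_k\|$ by $\sqrt{E_{k+1}}$ gives $\sqrt{\sigma_{k+1}}\le\sqrt{\sigma_k(1-t)}+D\sqrt t$. Therefore
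$$\sigma_{k+1}\le\sigma_k+D^2.\tag{7}$$

Next let $\hat x=x_{k+1}/m_{k+1}$, and choose $s$ with $|s|_*=s^T\hat x=1$. The vectors
$$g_1=(Q_k^{1/2}s,\ R_k^{1/2}L_k^Ts),\qquad g_2=(Q_k^{-1/2}\hat x,\ 0)$$
satisfy $g_1^Tg_2=1$ and $\|g_1\|\|g_2\|\le\gamma$. The largest eigenvalue of $\frac12(g_1g_2^T+g_2g_1^T)$ is $\frac12(g_1^Tg_2+\|g_1\|\|g_2\|)$, which is Buzano's inequality. Hence
$$(s^Tf_k)\frac{E_{k+1}}{m_{k+1}}=(g_1^Tu_k)(g_2^Tu_k)\le\frac{1+\gamma}{2}\|u_k\|^2.$$
Since $m_{k+1}\le m_k+s^Tf_k$, we obtain $m_k\ge(1-\frac{1+\gamma}2t)m_{k+1}$. If $\gamma t<1$, this factor is positive and its square is at least $(1-t)(1-\gamma t)$. Thus
$$\sigma_k\ge(1-\gamma t)\sigma_{k+1},\tag{8}$$
and (8) is trivial if $\gamma t\ge1$.

**Step 3.** The monotone quantity. If $\sigma_{k+1}\ge\sigma_k$, then (7) and (8) give
$$\log\frac{\sigma_{k+1}+D^2}{\sigma_k+D^2}\le\frac{\sigma_{k+1}-\sigma_k}{\sigma_{k+1}}\le\gamma t\le\gamma\log\frac{E_{k+1}}{E_k}.$$
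Otherwise the left side is negative. So $E_k^\gamma/(\sigma_k+D^2)$ is nondecreasing. By (6) and (7),
$$E_1\le(\sigma_1+D^2)^{1/\gamma}(\sigma_{\bar k}+D^2)^{1-1/\gamma}\le(p+D^2)\,\bar k^{1-1/\gamma}.$$
The first inequality in (6) completes the proof. ∎

**Corollary 1.** If $\|A_k\|\le1$ and $0<q_1I\le Q_k\le q_2I$, then for arbitrary $H_k$ and $R_k>0$,
$$\|\eta_k\|=O(k^\alpha),\qquad \alpha=\frac12-\frac{\sqrt{q_1q_2}}{q_1+q_2}.$$

*Proof.* Take $L_k=0$ and the Euclidean norm, so that $s=x$. The Kantorovich inequality [13] states that $(x^TQ_kx)(x^TQ_k^{-1}x)\le(q_1+q_2)^2/(4q_1q_2)$ for unit vectors $x$. ∎

**Corollary 2.** For a freeway section satisfying (2), with any number of shocks and any switching sequence,
$$\|\eta_k\|_1=O(k^\alpha),\qquad \alpha=\frac12-\frac12\sqrt{\frac{q_1}{nq_2+8r_2}}.$$

*Proof.* Use the $\ell^1$ norm and $L_k=A_kH^T$, as in (4). If $\|s\|_\infty\le1$, then $\|L_k^Ts\|^2\le8$. We may therefore take $D^2=nq_2+8r_2$ and $\gamma^2=D^2/q_1$. ∎

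### B. Sections with at most one transition

In the SMM, closed modes mix the interior cells and open modes drain them. The next lemma quantifies both effects. Let $\theta=\min\{a,1-a,b,1-b\}$.

**Lemma 1.** (a) If at least $2n$ of $T$ consecutive SMM modes are open, the product of the corresponding $M_k$ has $\ell^1$ norm at most $1-\theta^T$.

(b) There are $C$ and $\lambda<1$, depending only on $n$ and $\theta$, with the following property. If $z_k=B_k^Tz_{k+1}$ for $j\le k<j'$ along closed SMM modes, and $c$ is any entry of $z_j$, then
$$\|z_k-c\mathbf 1\|_\infty\le C\lambda^{j'-k}\|z_{j'}\|_\infty,\qquad j\le k\le j'.$$

*Proof.* See Appendix A. ∎

**Proposition 2.** Assume (2). There is $C_1$, depending only on $n,a,b,q_1,q_2,r_2$, such that every SMM switching sequence satisfies
$$\|\eta_k\|\le C\big(\log(k+2)\big)^{C_1/2}\|\eta_0\|.$$
The constant $C$ depends only on the same parameters and on $\Gamma_0$.

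*Proof.* We use the adjoint trajectory of Proposition 1 with the choices made in Corollary 2. A *window* is a block of
$$T=\lfloor\log\sigma/(2\log(1/\theta))\rfloor$$
steps that starts at a time when $\sigma_k=\sigma\ge\sigma_*$. Here $\sigma_*$ is a large constant. Rescale $(x,y,u)$ so that $m_k=E_k=\sigma$ at the start of the window. This changes neither the $\sigma_k$ nor the ratios of the $E_k$. We claim that at the end of the window
$$m_{\rm end}\le E_{\rm end}+O(1).\tag{9}$$
Equivalently, the sum over the window of
$$X_k=m_{k+1}-m_k-\|u_k\|^2$$
is bounded above by a constant. Note that $X_k\le D\|u_k\|-\|u_k\|^2\le D^2/4$. By the Cauchy–Schwarz inequality, on any block of $\ell$ steps,
$$\sum X_k\ge0\quad\Longrightarrow\quad\sum\|u_k\|^2\le D^2\ell.\tag{10}$$

**Step 1.** Reduction to closed modes. We may assume that the sum over the window is nonnegative. Then (10) gives $\sum\|f_k\|_1\le D^2T$. If at least $2n$ steps are open, Lemma 1(a) and $\theta^T\ge\sigma^{-1/2}$ give
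$$m_{\rm end}\le\sigma-\sqrt\sigma+D^2T\le\sigma,$$
and (9) holds. Otherwise the open steps contribute at most $nD^2/2$, and the closed steps form at most $2n$ runs. It remains to bound the sum over one run.

**Step 2.** A run of closed modes. Within the run, choose a block of consecutive steps with the largest sum. We may assume that this sum is positive and that the block has at least three steps, numbered $j-1,\dots,j'$. By maximality, each initial and each final segment of the block has nonnegative sum. Thus (10) gives
$$\|u_{j-1}\|,\ \|u_j\|\le\sqrt2D,\qquad \|u_k\|\le D\sqrt{j'-k+1}.\tag{11}$$
In particular $y_j$, $Hx_j$, $y_{j'}$ and $Hx_{j'}$ are $O(1)$.

We have $A_k^Ty_{k+1}=y_k+H^TR_k^{-1}Hx_k$. Together with (1) and (5), this gives
$$x_{k+1}^\circ=B_kx_k^\circ+f_k^\circ,\qquad y_k^\circ=B_k^Ty_{k+1}^\circ.$$
The sums in the next two displays run over $j\le k<j'$. Put $\Phi=\sum\mathbf 1^Tf_k^\circ$ over the same range, so that $|\Phi|\le D^2T$.

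Let $s_{j'}$ be the sign vector of $x_{j'}^\circ$, and let $s_k=B_k^Ts_{k+1}$. All entries of $s_j$ lie in $[-1,1]$. Lemma 1(b), (11) and the convergence of $\sum_i\lambda^i\sqrt{i+2}$ give
$$m_{j'}=s_j^Tx_j^\circ+\sum s_{k+1}^Tf_k^\circ+O(1)\le m_j+|\Phi|+O(1).$$
Let $c$ be an entry of $y_j^\circ$ of largest modulus. In the same way,
$$E_{j'}-E_j=\sum(y_{k+1}^\circ)^Tf_k^\circ+O(1)=c\Phi+O(1).$$
The left side is nonnegative, so it equals $|c||\Phi|+O(1)$. Moreover,
$$\sigma\le E_j\le|c|m_j+O(1)\le|c|(\sigma+D^2T)+O(1),$$
so $|c|\ge1-O(T/\sigma)$. The sum of $X_k$ over the block is therefore at most
$$(1-|c|)|\Phi|+O(1)\le O(T^2/\sigma)+O(1)=O(1).$$
This proves (9).

**Step 3.** Summation over windows. Let $\Delta$ denote the change over a window. From (9),
$$\Delta\log\sigma_k\le\Delta\log E_k+O(1/\sigma).$$
By (7), $\sigma_k\le2\sigma$ throughout the window. Since $\|y_{k+1}\|_\infty\ge E_{k+1}/m_{k+1}$,
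$$\log\frac{E_{k+1}}{E_k}\ge\frac{\|u_k\|^2}{E_{k+1}}\ge\frac{q_1}{\sigma_{k+1}}\ge\frac{q_1}{2\sigma}.$$
Hence $\Delta\log E_k\ge q_1T/(2\sigma)$, and for a suitable constant $C_1$,
$$\Delta\log\sigma_k\le\Big(1+\frac{C_1}{2\log\sigma}\Big)\Delta\log E_k.\tag{12}$$

Increase $\sigma_*$ so that $\log\sigma_*\ge\max\{C_1,1\}$. Let $\psi(\sigma)=\log\sigma-C_1\log\log\sigma$ for $\sigma\ge\sigma_*+D^2$, extended continuously by a constant below that value. On $[\sigma,2\sigma]$, the derivative of $\psi$ with respect to the logarithm of its argument lies between $0$ and $1-C_1/(2\log\sigma)$. So (12) gives $\Delta\psi(\sigma_k)\le\Delta\log E_k$.

Split the time from $1$ to $\bar k$ into windows, single steps that start at $\sigma_k<\sigma_*$, and at most one incomplete window. The single steps do not change $\psi$. The incomplete window adds at most $\log2$. Using (6),
$$E_1\le2e^{\psi(\sigma_1)}\sigma_{\bar k}e^{-\psi(\sigma_{\bar k})}\le2e^{\psi(p)}\big(\log\max\{\sigma_{\bar k},\sigma_*+D^2\}\big)^{C_1}.$$
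Since $\sigma_{\bar k}\le p+\bar kD^2$, the result follows from (6). ∎

## IV. Lower bounds on the mean error

### A. Long closed intervals and corrections at large variance

Throughout this section $R_k=rI$, and $\sigma$ denotes a large variance. We often use the following consequence of the formulas $K=PH^TS^{-1}$ and $\Gamma=P-KHP$, where $S=HPH^T+rI\ge rI$:

**(∗)** If $P=Y+O(1)$ with $Y$ symmetric and $HY=0$, then $K=O(1)$ does not depend on $Y$, and $\Gamma=Y+O(1)$.

The first lemma describes a constant closed mode. It refines the bounded-gain lemma of [1] by identifying the limits. With the end cells first, write
$$\Gamma_k=\begin{pmatrix}G_k&C_k^T\\C_k&Z_k\end{pmatrix}.$$
In a closed mode all content drifts to the absorbing cells. So $B^k$ converges exponentially to a projection $\Pi$ onto the span of these cells.

**Lemma 2.** Fix a closed mode and $Q=\operatorname{diag}(qI,Q^\circ)$, and suppose that $\|\Gamma_0H^T\|\le c_0$. Define $\kappa>q$ by $\kappa(\kappa-q)=qr$, and put
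$$N=\Pi(Q^\circ+rJJ^T)\Pi^T,\qquad d_k=\Pi(C_k+JG_k-rJ).$$
The following hold for some $\lambda<1$, with implied constants that depend on $\Gamma_0$ only through $c_0$.

(a) $\Gamma_k=B^kZ_0(B^k)^T+kN+Y_k$ with $Y_k=O(1)$. Outside the block indexed by the absorbing cells, $Y_k=\Gamma^\infty+O(\lambda^k)$, where $\Gamma^\infty$ does not depend on $\Gamma_0$. Also $G_k\to(\kappa-q)I$ and $d_k\to0$.

(b) $\eta_k=\eta_\infty+O(\lambda^k\|\eta_0\|)$, where
$$\eta_\infty=\Pi(\eta_0^\circ+JH\eta_0)-d_0(G_0+\kappa I)^{-1}H\eta_0.\tag{13}$$

The same statements hold for several sections in closed modes, stacked into one system.

*Proof.* See Appendix B. ∎

We set $\Gamma^\infty=0$ on the absorbing block. The second lemma describes what happens when a large variance reaches a sensor.

**Lemma 3.** Let $P=\sigma V\Sigma V^T+O(1)$, where $V$ is fixed, $\Sigma>0$, and $HV=zh^T$ for nonzero vectors $z$ and $h$. Put $\Xi=I-\Sigma hh^T/(h^T\Sigma h)$. As $\sigma\to\infty$,
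$$K=O(1),\qquad Kz=\frac{V\Sigma h}{h^T\Sigma h}+O(1/\sigma),$$
$$\Gamma=\sigma V\Xi\Sigma V^T+O(1),\qquad (I-KH)V=V\Xi+O(1/\sigma).$$
These estimates are uniform over compact sets of positive definite $\Sigma$.

*Proof.* See Appendix C. ∎

### B. Logarithmic growth with one transition

The next proposition shows that the logarithm in Proposition 2 cannot be removed.

**Proposition 3.** Let $n\ge5$, $Q_k=qI$ and $R_k=rI$, with $r$ sufficiently large in terms of $n,a,b,q$. For every $\Gamma_0>0$ there are an SMM switching sequence and $c>0$ such that $\eta_0=e_3$ gives $\|\eta_k\|\ge(\log k)^c$ for all large $k$.

*Proof.* Let $\Gamma^\infty$ be the limit in Lemma 2 for the mode $U_3$. Call the filter *settled at* $(\sigma,\mu)$ if
$$\|\Gamma-\sigma e_3e_3^T-\Gamma^\infty\|\le1,\qquad \|\eta-\mu e_3\|\le\mu\sigma^{-2}.$$
A long initial stay in $U_3$ settles the filter with $\mu=1$ and $\sigma$ as large as desired. From a settled state, apply the following cycle:

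1. one step of $U_2$;
2. $T$ steps of $U_3$, where $T$ is the least integer with $\varepsilon:=b(1-a)^T\le1/\sigma$;
3. one step of the mode in which only cell 1 is congested, followed by one step of CC;
4. $\lceil c'\log\sigma\rceil$ steps of $U_3$, where $c'$ is a large constant.

**Step 1.** The state before stage 3. The first two stages map $e_3$ to $(1-\varepsilon)e_3+\varepsilon e_2$, and no sensor sees this vector on the way. Put $\delta=\varepsilon\sigma\in(1-a,1]$. By (∗) and Lemma 2, as $\sigma\to\infty$,
$$\Gamma=\tilde\sigma e_3e_3^T+\Gamma^\infty+\delta(e_2e_3^T+e_3e_2^T)+o(1),$$
$$\eta=\mu\big((1-\varepsilon)e_3+\varepsilon e_2+O(\sigma^{-2})\big),$$
where $\tilde\sigma=\sigma+TN_{33}+O(1)$.

During stage 3, the image of $e_3$ stays in cells $2,3,4$ and keeps total 1. So $\tilde\sigma$ does not affect the gains, and by (13) the error $e_3$ returns to $e_3$ in stage 4. We now show that the error $e_2$ returns to $(\chi+o(1))e_3$ with $\chi\ge3$. By continuity we may drop the $o(1)$ term in $\Gamma$ to compute $\chi$. In Steps 2 and 3 only, implied constants are independent of $r$ and $\delta$.

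**Step 2.** Estimates for $\Gamma^\infty$. Let $\xi$ be the centered estimation error and $\zeta=\mathbf 1^T\xi^\circ$. The limit $\Gamma^\infty$ may be computed from a diagonal $\Gamma_0$. In $U_3$, the cells $\{1,2\}$ and $\{4,\dots,n\}$ then form independent subsystems with separate sensors, so their errors are uncorrelated.

Write $\gamma_{ij}$ for the entries of $\Gamma^\infty$. We have $\gamma_{11}=\kappa-q=O(\sqrt r)$. The stationary covariance equations give
$$\gamma_{12}=\frac r{r+\kappa}\big((1-a)\gamma_{12}+a\gamma_{11}\big),\qquad \gamma_{22}\le(1-a)^2\gamma_{22}+2a\gamma_{11}+q,$$
where the second relation uses $0\le\gamma_{12}\le\gamma_{11}$ from the first. So both are $O(\sqrt r)$.

Let $c_l=\operatorname{Cov}(\zeta,\xi^l)$. The limit $d_k\to0$ gives $c_1=ar-a\gamma_{11}$. The stationary equation for $c_2$ is
$$c_2=(1-a)c_2+ac_1+q+\frac{a\kappa}{r+\kappa}\big((1-a)\gamma_{12}+a\gamma_{11}\big).$$
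Hence $c_1,c_2=ar+O(\sqrt r)$. This remains true when the term in $\delta$ is included.

**Step 3.** The two open steps. Up to model noise, the first prediction acts by
$$\xi^1\mapsto(1-b)\xi^1,\quad \xi^2\mapsto(1-a)\xi^2,\quad \xi^n\mapsto(1-a)\xi^n+a\xi^{n-1},\quad \zeta\mapsto\zeta-a\xi^{n-1},$$
and the second by
$$\xi^1\mapsto(1-b)\xi^1+b\xi^2,\qquad \xi^n\mapsto\xi^n,\qquad \zeta\mapsto\zeta-b\xi^2+b\xi^n.$$
The upstream variables in these formulas stay uncorrelated with the downstream ones, and their variances stay $O(\sqrt r)$. Each correction changes their covariances with $\zeta$ by $O(r)O(\sqrt r)/r=O(\sqrt r)$. At the end of stage 3, therefore, $G$ is diagonal, $G_{11}=O(\sqrt r)$, and
$$c_1=ar\big((1-b)^2+b(1-a)\big)+O(\sqrt r).$$
For stage 4, the first column of $d_0$ is thus $\big(-ab(1+a-b)r+O(\sqrt r)\big)e_3$.

The error $e_2$ first reaches a sensor at the second prediction, with value $b(1-a)$ in cell 1. After the correction, its end-cell part is $\big(b(1-a)+O(r^{-1/2}),\,0\big)$. Its interior total is $O(1)$, because the gain on $\zeta$ from sensor 1 is $O(r)/r$. Since $G_{11}+\kappa=O(\sqrt r)$, formula (13) gives $\chi\ge c''\sqrt r-O(1)$ for some $c''>0$. Fix $r$ so large that $\chi\ge3$.

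**Step 4.** Iteration. For large $c'$ and $\sigma$, Lemma 2 shows that the cycle ends settled at $(\sigma',\mu')$, where
$$\sigma+1\le\sigma'\le\sigma+O(\log\sigma),\qquad \frac{\mu'}\mu=1+\varepsilon(\chi-1+o(1))\ge1+\frac{1-a}\sigma.$$
After $i$ cycles, both $\sigma$ and the elapsed time are $O(i\log i)$. Summing $1/(i\log i)$ shows that $\log\mu$ is eventually at least a positive multiple of $\log\log i$. Finally, $\mathbf 1^T\eta^\circ=\mu(1+o(1))$ throughout each cycle, so the bound holds at all large times. ∎

### C. Polynomial growth with two shocks

The remaining constructions share an iteration argument. For a constant $C_0$ and a unit vector $u$, call the filter *aligned with $u$ at* $(\sigma,\mu)$ if
$$\|\Gamma-\sigma uu^T\|\le C_0,\qquad \|\eta-\mu u\|\le|\mu|\sigma^{-1/2}.$$
Suppose that a cycle of $O(\sigma)$ steps maps aligned states to aligned states with the same $C_0$. Suppose also that $\sigma'/\sigma\to\Lambda>1$ and $|\mu'/\mu|\to g>1$, uniformly as $\sigma\to\infty$. Starting from a large $\sigma$, the first $i$ cycles take at most $\Lambda^{i+o(i)}$ steps and multiply the error by $g^{i+o(i)}$. Hence
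$$\text{growth exponent}\ \ge\ \frac{\log g}{\log\Lambda}.\tag{14}$$

**Proposition 4.** Fix $a,b,q,r$, and let $Q_k=qI$ and $R_k=rI$. There is a constant $C$ such that the following holds for all large $n$ and every $\Gamma_0>0$. Some switching sequence among three modes, each with at most two shocks, has growth exponent at least $\frac12-C/\sqrt n$ from $\eta_0=e_2$.

Together with Corollary 2, this shows that the worst-case exponent is $\frac12-\Theta(n^{-1/2})$, whether two shocks or arbitrarily many are allowed.

*Proof.* Choose $j\ge1$ with $\nu=b^j<\frac12$, and let $n\ge j+3$. Let $W$ be the following two-shock mode. Cell 2 and cells $j+3,\dots,n$ are congested, and the others are free. The first shock uses the freeflow flux and the second uses the congested flux. This mode is closed. Cell 2 absorbs only its own content, and cell $j+2$ absorbs that of all other interior cells.

Take $C_0=\|\Gamma^\infty\|+1$ for the mode $U_2$. A long initial stay in $U_2$ aligns the filter with $e_2$. For a parameter $\tau>0$, the cycle consists of $\lceil\tau\sigma\rceil$ steps of $W$, then $j$ steps of $U_2$, one step of CC, and $\lceil c'\log\sigma\rceil$ steps of $U_2$.

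**Step 1.** Accumulation. By Lemma 2 and (∗), the prior covariance at the CC correction is $\sigma V\Sigma V^T+O(1)$. Here $V=A_{\rm CC}A_{U_2}^j(e_2\ \ e_{j+2})$ and $\Sigma=\operatorname{diag}(p_1,p_2)$, with
$$p_1=1+\tau(q+a^2r),\qquad p_2=\tau\big((n-3)q+b^2r\big).$$
The prior mean error is $\mu V(1,0)^T+O(|\mu|\sigma^{-1/2})$.

**Step 2.** Correction. The columns of $V$ sum to 1, and $HV=(b,0)^Th^T$ with $h=(1,\nu)^T$. So $v=V(-\nu,1)^T$ is an interior vector with total $1-\nu$. Lemma 3 gives
$$\Gamma=\sigma\frac{p_1p_2}{p_1+\nu^2p_2}vv^T+O(1),\qquad \eta=-\mu\frac{\nu p_2}{p_1+\nu^2p_2}v+O(|\mu|\sigma^{-1/2}).$$
The filter has attributed an error at the first shock to the second shock, which it sees only with weight $\nu$.

**Step 3.** Merging. For $U_2$ we have $\Pi v=(1-\nu)e_2$. By Lemma 2, for large $c'$ the last stage restores alignment with $e_2$, and
$$g=\frac{\nu(1-\nu)p_2}{p_1+\nu^2p_2},\qquad \Lambda=\frac{(1-\nu)^2p_1p_2}{p_1+\nu^2p_2}.\tag{15}$$
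Take $\tau=n^{-1/2}$. Then $g=\frac{1-\nu}\nu+O(n^{-1/2})$ and $\Lambda=(\frac{1-\nu}\nu)^2+O(n^{-1/2})$. Since $\nu<\frac12$, (14) proves the claim. ∎

**Example.** The effect is present at the section length $n=28$ used in [1]. For $a=\frac12$, $b=\nu=\frac14$, $q=r$ and $\tau=2/q$, formula (15) gives $g\approx1.417$ and $\Lambda\approx14.88$. The growth exponent exceeds $0.12$.

### D. Centralized and local filters

Now consider two disjoint SMM sections, coupled only through their model noise. The *centralized* filter is the KF of the stacked system. Each *local* filter is the KF of one section, with the marginal noise covariance and initial data. It is shown in [1, Appendix A] that carrying cross-covariances through a consensus term can make a covariance unbounded. The next result concerns the mean error and involves no consensus term.

**Proposition 5.** Fix $n\ge3$, $a,b,q,r$, an integer $T_0\ge1$ and $\epsilon>0$. There are initial data, a switching sequence, and noise covariances $Q_k\ge qI$ taking two values, such that:

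(*i*) each section is observable infinitely often, each time for $T_0$ consecutive steps;

(*ii*) the mean errors of both local filters tend to zero;

(*iii*) the centralized filter has growth exponent at least $\frac12-\epsilon$.

*Proof.* Let $e$ and $e'$ be the basis vectors of the second cells of the two sections. Start from $\Gamma_0=I+\sigma ee^T$ and $\eta_0=e$, with $\sigma$ large. When the centralized filter is aligned with $e$, use
$$Q=qI+\ell(e+2e')(e+2e')^T,\qquad \tau=\ell^{-1/2},$$
where $\ell$ is a large constant. Keep both sections in $U_2$ for $\lceil\tau\sigma\rceil$ steps. Then put the first section in the observable mode CC for $T_0$ steps. In the next cycle, exchange the roles of the sections.

**Step 1.** The centralized filter. Put $N_0=(n-2)q+(a^2+b^2)r$. By Lemma 2, at the end of the closed interval the covariance block on $(e,e')$ is $\sigma(\Sigma+o(1))$, where
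$$\Sigma=\begin{pmatrix}1+\tau N_0+\sqrt\ell&2\sqrt\ell\\2\sqrt\ell&\tau N_0+4\sqrt\ell\end{pmatrix}.$$
The other entries converge to those of $\Gamma^\infty$, so for large $\sigma$ they are bounded independently of $C_0$. The mean error has coordinates $\mu((1,0)+o(1))$ on $(e,e')$. Its other coordinates are exponentially small relative to $\mu$.

Apply Lemma 3 at the first CC step, with $V=(A_{\rm CC}e\ \ e')$ and $h=(1,0)^T$. It gives $\Gamma=\sigma'e'e'^T+O(1)$ and $\eta=\mu'e'+O(|\mu|/\sigma)$. By (∗), these forms persist during the remaining $T_0-1$ steps. The $O(1)$ term is bounded independently of $C_0$, so $C_0$ can be chosen to make the final state aligned with $e'$. The limiting factors are
$$g=\Sigma_{12}/\Sigma_{11},\qquad \Lambda=\Sigma_{22}-\Sigma_{12}^2/\Sigma_{11}.$$
As $\ell\to\infty$, $g\to2$ and $\Lambda\to4$. Thus (14) gives (*iii*).

**Step 2.** A local filter. Between two of its CC intervals, a section stays in $U_2$ and its noise covariance changes once. The lengths of both parts of this stay tend to infinity. Let $\eta_{\rm in}$ be the local mean error at the start of the stay.

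Lemma 2, applied to each part, shows that the error remains $O(\|\eta_{\rm in}\|)$ and ends within $o(\|\eta_{\rm in}\|)$ of a multiple of $e_2$. The final covariance is $\varsigma e_2e_2^T+O(1)$ with $\varsigma\to\infty$. Now apply Lemma 3 with the single column $V=A_{\rm CC}e_2$, for which $\Xi=0$. After the first CC correction, the covariance is $O(1)$ and the error is $o(\|\eta_{\rm in}\|)$. The remaining CC steps preserve these estimates. As in Step 1, the constants do not grow from one round to the next. This proves (*ii*). ∎

### E. Sharpness of the general exponent

**Proposition 6.** For all $0<q_1<q_2$, the exponent $\alpha$ in Corollary 1 cannot be lowered. This holds already in dimension two, with $A_k=I$, $R_k=1$, and each $H_k$ a unit row vector or zero.

*Proof.* Put
$$\bar q=\frac{q_1+q_2}2,\qquad \omega=\frac{\sqrt{q_2}-\sqrt{q_1}}{\sqrt{q_2}+\sqrt{q_1}},\qquad c=\frac{q_2-q_1}{q_2+q_1}=\frac{2\omega}{1+\omega^2}.$$
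Start from $\Gamma_0=I+\sigma uu^T$ and $\eta_0=u$. From a state aligned with $u$, work in an orthonormal basis whose first vector is $u$. For a small fixed $\tau>0$, use
$$Q=\bar q\begin{pmatrix}1&c\\c&1\end{pmatrix}$$
for $\lceil\tau\sigma/\bar q\rceil$ steps. Its eigenvalues are $q_1$ and $q_2$. Measure only at the last step, along the unit vector $h$ proportional to $(\tau(\omega-c),1)^T$.

Lemma 3 applies with $V=I$, $z=1$ and $\Sigma=\operatorname{diag}(1,0)+\tau Q/\bar q$. Let $u'$ be a unit vector orthogonal to $h$, and put $\sigma'=u'^T\Gamma u'$ and $\mu'=u'^T\eta$. Since $\Gamma h=K$,
$$\|\Gamma-\sigma'u'u'^T\|\le2\|K\|=\frac{2\|\Sigma h\|}{h^T\Sigma h}+o(1).$$
Take $C_0$ to be this limit plus 1. The correction divides $h^T\eta$ by $1+h^TPh$, so afterward $h^T\eta=O(|\mu|/\sigma)$. The new state is therefore aligned with $u'$.

We have $\Sigma h=\tau(\omega,1)^T+O(\tau^2)$ and $h^T\Sigma h=\tau+O(\tau^2)$. Reading off the first entries of $\Xi u$ and $\Xi\Sigma$ gives
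$$g=1+\tau\omega(c-\omega)+O(\tau^2),\qquad \Lambda=1+\tau(1-\omega^2)+O(\tau^2).$$
As $\tau\to0$, the bound (14) tends to
$$\frac{\omega(c-\omega)}{1-\omega^2}=\frac{\omega^2}{1+\omega^2}=\frac12-\frac{\sqrt{q_1q_2}}{q_1+q_2}.\qquad∎$$

## V. Conclusion and future work

For the linear KF with known modes, the one-transition assumption separates polylogarithmic from polynomial amplification of an initial bias. It does not by itself ensure boundedness. Partitioning a freeway can also prevent a divergence of the mean error that the centralized filter suffers.

The lower bounds are worst-case statements. Their switching sequences are all compatible with the noise-free trajectory at critical density, where the three flux terms agree, but we do not claim that they are typical of traffic or satisfy a prescribed transition graph. The residence time in Proposition 5 is an arbitrary constant, whereas that of [1] depends on the covariance. The best power of $\log k$, the constant in $\Theta(n^{-1/2})$, and the growth laws with a consensus term remain open.

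## Appendix

### A. Proof of Lemma 1

An entry of a matrix product is a sum of weights of paths through the cells. At each step, a path in the interior may wait, or may move in the direction of its current cell. Either choice has weight at least $\theta$.

(a) The end columns of the product vanish. Fix an interior cell $l$. Either $n$ of the open steps have threshold at least $l$, or $n$ have threshold below $l$. In the first case, let the path move left at those steps and wait at all others. In the second case, let it move right instead. It leaves the interior within $n-2$ moves, and its content is removed by the next step at the latest. So column $l$ loses at least $\theta^T$ of its sum.

(b) Consider two paths at different cells. In a mode $U_l$, at least one can move toward the other while the other waits. They can therefore meet within $n$ steps. Hence any two columns of a product of $n$ such matrices $B_k$ have entries at least $\theta^n$ in a common row. The columns are probability vectors, so the transposed product contracts $\max z-\min z$ by a factor $1-\theta^n$. This is the usual scrambling argument [14]. Finally, each entry of $z_j$ is a convex combination of the entries of $z_k$. ∎

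### B. Proof of Lemma 2

Put $S_k=G_k+(q+r)I$ and $\Omega_k=BC_k+JG_k$. By (1), the filter equations are
$$G_{k+1}=rI-r^2S_k^{-1},\qquad C_{k+1}=r\Omega_kS_k^{-1},\qquad Z_{k+1}=BZ_kB^T+W_k,$$
$$W_k=Q^\circ+\Omega_kJ^T+J\Omega_k^T-JG_kJ^T-\Omega_kS_k^{-1}\Omega_k^T,$$
$$H\eta_{k+1}=rS_k^{-1}H\eta_k,\qquad \eta_{k+1}^\circ=B\eta_k^\circ+(J-\Omega_kS_k^{-1})H\eta_k.$$

**Step 1.** The covariance. We have $\|rS_k^{-1}\|\le r/(r+q)<1$. The eigenvalues of $G_k$ follow a scalar contraction with fixed point $\kappa-q$. Since $B$ has bounded powers, $C_k$ is bounded. Its difference from the fixed point of the limiting recursion satisfies the same stable recursion with exponentially small forcing. So $C_k$, $\Omega_k$ and $W_k$ converge exponentially to limits that do not depend on $\Gamma_0$.

Because $\Pi B=\Pi$, we have $d_k=\Pi(\Omega_k-rJ)$, and substitution gives $d_{k+1}=rd_kS_k^{-1}$. Thus $\Pi\Omega_k\to r\Pi J$. The identity $\kappa-q=r-r^2/(r+\kappa)$ now gives $\Pi W_\infty\Pi^T=N$. Part (a) follows from
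$$Z_k=B^kZ_0(B^k)^T+\sum_{i<k}B^iW_{k-1-i}(B^i)^T,$$
since $B^i-\Pi$ decays exponentially and the rows of $\Pi$ at nonabsorbing cells vanish.

**Step 2.** The mean error. The end-cell error $H\eta_k$ decays exponentially. So $\eta_k$ converges exponentially to a vector in the range of $\Pi$. The recursions give
$$\Pi(\eta_{k+1}^\circ+JH\eta_{k+1})=\Pi(\eta_k^\circ+JH\eta_k)-d_kS_k^{-1}H\eta_k.$$
The matrices $G_k$, $S_k$ and $G_{k+1}$ commute, and a scalar calculation gives
$$S_k^{-1}+r^2S_k^{-2}(G_{k+1}+\kappa I)^{-1}=\Big(S_k-\frac{r^2}{r+\kappa}I\Big)^{-1}=(G_k+\kappa I)^{-1}.$$
Hence the right side of (13) keeps its value when the index 0 is replaced by any $k$. Letting $k\to\infty$ proves (b). Only the block form (1) and the convergence of $B^k$ were used, so the proof also covers stacked sections. ∎

### C. Proof of Lemma 3

Put $f=V\Sigma h/(h^T\Sigma h)$ and $\varsigma=\sigma h^T\Sigma h$. Then $Hf=z$, $HV\Xi=0$, and
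$$P=\sigma V\Xi\Sigma V^T+\varsigma ff^T+O(1).$$
Consequently $PH^T=\varsigma fz^T+O(1)$ and $S=\varsigma zz^T+O(1)$. Since $S^{-1}=O(1)$, multiplying the last relation by $S^{-1}$ gives $S^{-1}z=O(1/\varsigma)$. Therefore $K=PH^TS^{-1}=O(1)$.

The equation $KS=PH^T$ now gives $\varsigma(Kz-f)z^T=O(1)$, so $Kz=f+O(1/\sigma)$. Substituting this in $\Gamma=P-KHP$ and in $(I-KH)V=V-Kzh^T$ proves the last two estimates. ∎
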